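\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}

\begin{document}
\title{A Short Proof and a Correction of the Stopping Guarantee for Cross-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-learning trains one policy per task by projected stochastic gradient ascent, keeping all policies near a central one, and stops when a sampled stationarity test is passed. The main theorem of Cervi\~no, Bazerque, Calvo-Fullana and Ribeiro asserts that the output is $\alpha'$-stationary with probability $1-\delta$, for an explicit $\alpha'$. This statement is false as printed: in a one-state decision process that meets all its assumptions, the failure probability can be arbitrarily close to one. We prove a corrected theorem by applying Markov's inequality to a single task per iteration. It has two consequences: (i) the printed conclusion holds, with the same $\alpha'$ and $\delta$, if the batch of the stopping test grows with the iteration, and (ii) for the unmodified algorithm it holds with $\delta$ multiplied by the expected number of iterations, a loss that is optimal up to a constant under the stated assumptions. Termination follows from one projection inequality.
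\end{abstract}

\section{Introduction}

Multi-task reinforcement learning uses the experience gathered on one task to improve the policies of related tasks. In the cross-learning method of \cite{cervino}, this is achieved by confining all policies to a ball around a central policy that is learned with them. Exact gradients are unavailable, so both the updates and the decision to stop rely on sampled trajectories. Theorem~1 of \cite{cervino}, whose analysis is modeled on \cite{mokhtari}, states that the returned policies are nearly stationary with high probability.

The proof of that theorem applies a variance bound, valid at each fixed iteration, at the iteration where the algorithm stops. That iteration is selected because its estimate looked favorable, so the bound need not hold there. This difficulty is well known in other settings. Sequential procedures in stochastic programming overcome it with growing sample sizes \cite{morton,bayraksan}. For stochastic gradient descent, \cite{patel} studies sampled stopping criteria and \cite{aolaritei} builds certificates valid at all times. Closest to our correction are \cite{spectra}, which validates candidates on fresh samples and divides a failure budget among the tests, and \cite{jastrzebski}, which gives a stopping guarantee that degrades with the expected number of tests. The former treats bounded or sub-Gaussian noise, and the latter bounds expected suboptimality under a Polyak--\L ojasiewicz condition.

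In this work we show that \cite[Theorem~1]{cervino} cannot be proved as printed, and we give a short proof of a corrected version with the same constants. The proof examines only the task that is truly least stationary. Since this task is determined before the test samples are drawn, no union bound over tasks is needed, and the probability estimate takes a few lines. The long chain of estimates used in \cite{cervino} for termination is replaced by a comparison of the projected step with one feasible step. No lemma of \cite{cervino} is used, and we know of no other proof or correction of its theorem.

The tools are not ours. Examining a single task is the intersection--union principle \cite{berger}, and spreading the failure probability over the tests is the device of \cite{bayraksan,spectra}. The termination argument combines the standard projected gradient estimate \cite{ghadimi} with a trial step in a Frank--Wolfe direction, as in \cite{lacoste,mokhtari}, and a Wald-type summation.

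Section~\ref{sec:problem} describes the algorithm and the original claim. Section~\ref{sec:convergence} states the corrected theorem, and Section~\ref{sec:counter} shows that a correction is necessary. Section~\ref{sec:conclusions} concludes, and the proofs are in the appendices. All references to \cite{cervino} are to its arXiv version of August 2020.

\section{Problem Formulation}\label{sec:problem}

Policies belong to a separable real Hilbert space $\calH$, which in \cite{cervino} is a reproducing kernel Hilbert space. Task $i\in\{1,\dots,N\}$ has a differentiable expected discounted return $U_i:\calH\to\mathbb R$. Collect the task policies and the central policy in $z=(h_1,\dots,h_N,g)\in\calH^{N+1}$, with the product inner product. Given $\epsilon>0$, the goal is to maximize $F(z)=\sum_iU_i(h_i)$ over the closed convex set
\begin{equation}
\calC=\{z:\ \|h_i-g\|\le\epsilon,\ i=1,\dots,N\}.
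\end{equation}

\subsection{Cross-learning Algorithm}

Starting from $z^0=0$, the algorithm computes
\begin{equation}\label{eq:update}
z^{k+1}=\Pi^k\,\calP_\calC[z^k+\eta^kv^k].
\end{equation}
Here $\eta^k>0$ is the step size, $\calP_\calC$ is the projection onto $\calC$, and $v^k=(v_1^k,\dots,v_N^k,0)$, where $v_i^k$ estimates $\nabla U_i(h_i^k)$ from a batch of $b_i$ samples. The map $\Pi^k$ is the dictionary reduction, which refits all policies by least squares on a common smaller dictionary. That is, it applies one orthogonal projector to all $N+1$ components, chosen so that none moves by more than the compression budget $\beta\ge0$. An orthogonal projector does not increase $\|h_i-g\|$, so $z^k\in\calC$ for all $k$.

Let $\calB^k=\{h\in\calH:\|h-g^k\|\le\epsilon\}$ and fix a tolerance $\alpha>0$. At each $k\ge1$, the algorithm draws estimates $u_i^k$ of $\nabla U_i(h_i^k)$ and tests whether
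\begin{equation}\label{eq:test}
\langle u_i^k,h-h_i^k\rangle\le\alpha\quad\text{for all $i$ and all }h\in\calB^k.
\end{equation}
The stopping time $K$ is the first $k\ge1$ at which \eqref{eq:test} holds, and $K=\infty$ if there is none. We let $u_i^k$ use $m_kb_i$ samples, for prescribed positive integers $m_k$. The choice $m_k\equiv1$ is \cite[Algorithm~2]{cervino}. For the analysis, \eqref{eq:update} is continued beyond $K$.

\subsection{The Original Claim}

The quantity that \eqref{eq:test} estimates is the stationarity gap
\begin{equation}\label{eq:gap}
\Gamma^k=\max_{i}\,\max_{h\in\calB^k}\,\langle\nabla U_i(h_i^k),h-h_i^k\rangle .
\end{equation}
The iterate $z^k$ is an $\alpha$-first-order stationary point if $\Gamma^k\le\alpha$. Theorem~1 of \cite{cervino} claims that, for $m_k\equiv1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:claim}
\Pr(\Gamma^K\le\alpha')\ge1-\delta,
\end{equation}
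where
\begin{equation}\label{eq:alphaprime}
\alpha'=\alpha+2\epsilon\max_i\frac{\sigma_i}{\sqrt{\delta b_i}}
\end{equation}
and $\sigma_i^2$ is the variance bound in Assumption~\ref{as:var} below.

\begin{remark}\label{rem:reading}
In \cite{cervino} the comparison policy is quantified as ``$h\in\calC$'', although $\calC$ consists of tuples. The proof there takes this to mean that $h$ is within $\epsilon$ of the central policy, as we do. Also, \cite{cervino} places the quantifier over $h$ outside the probability. Our positive results hold for all $h\in\calB^K$ simultaneously, while our counterexample uses one fixed $h$ and remains valid if $h$ is allowed to range over all of $\calH$.
\end{remark}

\section{Convergence of the Cross-learning Algorithm}\label{sec:convergence}

\subsection{Properties and Assumptions}

Let $\calF_k$ be the $\sigma$-field of everything generated before sampling at $z^k$. Both $z^k$ and the event $\{K\ge k\}$ are $\calF_k$-measurable. With $u^k=(u_1^k,\dots,u_N^k,0)$, the errors of the step and of the test are
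\begin{equation}
e^k=v^k-\nabla F(z^k),\qquad \tilde e^k=u^k-\nabla F(z^k).
\end{equation}

\begin{assumption}\label{as:bound}
$\|\nabla U_i(f)\|\le\mu_i$ for all $i$ and all $f\in\calH$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $\nabla U_i$ is $L_i$-Lipschitz. We set $L=\max_iL_i$.
\end{assumption}

\begin{assumption}\label{as:var}
At any policy, a fresh batch of $b$ samples estimates $\nabla U_i$ with mean square error at most $\sigma_i^2/b$. Thus
\begin{equation}
\E\bigl[\|e_i^k\|^2\,\big|\,\calF_k\bigr]\le\frac{\sigma_i^2}{b_i},\quad
\E\bigl[\|\tilde e_i^k\|^2\,\big|\,\calF_k\bigr]\le\frac{\sigma_i^2}{m_kb_i}.
\end{equation}
\end{assumption}

These are Assumptions 2, 3 and 5 of \cite{cervino}. We do not need its Assumption~4, a second moment bound on the estimates, nor their unbiasedness. We also need no independence between tasks or between $u^k$ and $v^k$, so the test samples may be reused for the next step.

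\subsection{Convergence Analysis}

The first two results serve only to bound the number of iterations. We begin by showing that a failed test implies progress, up to noise.

\begin{lemma}\label{lem:ascent}
Let Assumptions \ref{as:bound} and \ref{as:lip} hold, and let $\eta^k\equiv\eta$ with $\eta L\le1$ and $\eta\alpha\le8\epsilon^2$. Whenever the test \eqref{eq:test} fails at iteration $k$,
\begin{equation}\label{eq:ascent}
F(z^{k+1})-F(z^k)\ge c-\frac\eta2\bigl(\|e^k\|^2+\|\tilde e^k\|^2\bigr),
\end{equation}
where $c=\eta\alpha^2/(16\epsilon^2)-\beta\sum_i\mu_i$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:ascent}.
\end{proof}

Progress cannot continue forever if $F$ is bounded above, which is the case when the rewards are bounded. Define
\begin{equation}
V=\sum_{i=1}^N\frac{\sigma_i^2}{b_i},\qquad \Delta=\sup F-\E[F(z^1)].
\end{equation}

\begin{lemma}\label{lem:time}
Under the hypotheses of Lemma \ref{lem:ascent} and Assumption~\ref{as:var}, suppose that $F$ is bounded above and $c>\eta V$. Then, for every sequence $(m_k)$,
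\begin{equation}
\E[K]\le T:=\frac{\Delta+c}{c-\eta V}<\infty.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:time}.
\end{proof}

The condition $c>\eta V$ holds for large batches and a small compression budget. It takes the place of the condition $\gamma_F>0$ in \cite[Lemma~2]{cervino}. The gain per step $\gamma_F$ asserted there cannot be recovered: it tends to $\alpha$ as $\eta,\beta\to0$, while one step changes $F$ by at most $(\eta\|v^k\|+\beta)\sum_i\mu_i$.

We can now state the main result. Its central inequality is proved without either lemma.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:var} hold, let $\delta\in(0,1)$, and let $\alpha'$ be given by \eqref{eq:alphaprime}. For any step sizes and any compression budget,
\begin{equation}\label{eq:main}
\Pr(K<\infty,\ \Gamma^K>\alpha')\le\delta\sum_{k\ge1}\frac{\Pr(K\ge k)}{m_k}.
\end{equation}
If the hypotheses of Lemma \ref{lem:time} also hold, then $K<\infty$ almost surely, and:
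\begin{enumerate}
\item[(i)] If $m_k=k(k+1)$, or if $m_k\equiv\lceil T\rceil$, then
\[
\Pr(\Gamma^K\le\alpha')\ge1-\delta.
\]
\item[(ii)] If $m_k\equiv1$, then $\Pr(\Gamma^K\le\alpha')\ge1-\delta\,\E[K]$, and
\[
\Pr\Bigl(\Gamma^K\le\alpha+2\epsilon\max_i\sigma_i\sqrt{T/(\delta b_i)}\Bigr)\ge1-\delta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (i) is exactly the conclusion \eqref{eq:claim}. The iterates and the threshold $\alpha$ are unchanged, and the only price is a larger test batch. Part (ii) concerns the original algorithm. Since $V$ decreases as the batches grow, $T$ stays bounded, so the tolerance in (ii) still tends to $\alpha$.

\begin{remark}\label{rem:granted}
The proof in \cite{cervino} uses Assumption \ref{as:var} at the returned policies, as if they had been fixed in advance. Suppose that one grants this as a hypothesis, so that $K<\infty$ and $\E[\|\tilde e_i^K\|^2\mid z^K]\le\sigma_i^2/b_i$ for all $i$. Taking conditional expectations given $z^K$ in \eqref{eq:key} below yields $\Gamma^K\le\alpha+2\epsilon\max_i\sigma_i/\sqrt{b_i}\le\alpha'$ almost surely. Under that reading, \eqref{eq:claim} therefore follows in one line, with no change to the algorithm. The next section shows that the hypothesis can fail.
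\end{remark}

\section{Necessity of the Correction}\label{sec:counter}

A gradient estimate equal to zero always passes the test. If rewards can vanish and the steps are short, such an estimate appears before the policy has moved appreciably.

To make this precise, take $N=1$ and a single state, with kernel equal to one, so that $\calH=\mathbb R$. The action is $h+\xi$ with $\xi$ standard normal, the reward is $1$ if the action is positive and $0$ otherwise, and the discount factor is $1/2$. Only the sign of the action matters, so it may be clipped to a compact set. Writing $\Phi$ and $\varphi$ for the standard normal distribution function and density, the return is $U(h)=2\Phi(h)$. One sample of the estimator in \cite[Algorithm~1]{cervino} is
\begin{equation}\label{eq:sample}
X=2\,\xi_0\sum_{\tau=0}^{J}\mathbf 1\{h+\xi_\tau>0\},
\end{equation}
where the $\xi_\tau$ are standard normal, $\Pr(J=\ell)=2^{-\ell-1}$ for $\ell\ge0$, and all these variables are independent. We have
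\[
\E[X]=2\varphi(h)=U'(h),\qquad \E[X^2]\le4\,\E[(J+1)^2]=24,
\]
and $|U'|,|U''|\le1$. Averages of independent copies of $X$ therefore satisfy Assumptions 2--5 of \cite{cervino}, with $\mu=L=1$ and $\sigma^2=24$.

\begin{proposition}\label{prop:counter}
In this example let $\epsilon=1$, $\alpha=1/10$, $m_k\equiv1$ and $\eta^k\equiv\eta$. For every $\delta\in(0,1)$ and every batch size $b\ge9600/\delta$,
\[
\lim_{\eta\to0}\Pr(K<\infty,\ \Gamma^K>\alpha')=1,
\]
uniformly in $\beta$. In particular, \eqref{eq:claim} is false for the unmodified algorithm.
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

The step sizes needed here are extremely small. They are nonetheless admissible in \cite{cervino}, whose condition $\gamma_F>0$ holds for all sufficiently small $\eta$ and $\beta$. With a different estimator, the same example shows that the factor in Theorem~\ref{thm:main}(ii) has the right order.

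\begin{proposition}\label{prop:sharp}
There is an absolute constant $C>0$ with the following property. For every $\delta\in(0,1)$ and $\eta\in(0,1/4]$, some problem and unbiased estimator satisfy the hypotheses of Lemma~\ref{lem:time} and, with $m_k\equiv1$,
\[
\Pr(\Gamma^K>\alpha')\ge1-e^{-C\delta T}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The stopping guarantee for cross-learning reduces to one observation: stopping at a poor iterate requires a large estimation error on one task, and that task is determined in advance. Hence the number of tasks does not multiply the failure probability, but the number of tests does. The printed theorem omits this second factor and is false for that reason. Its conclusion is recovered in full by enlarging the test batch, and the original algorithm satisfies it with $\delta\,\E[K]$ in place of $\delta$.

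\appendices

\section{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}
\begin{proof}
Drop the index $k$. Since the test fails, there are $j$ and $h\in\calB$ with $\langle u_j,h-h_j\rangle>\alpha$. Set $t=\eta\alpha/(8\epsilon^2)\le1$, and let $w\in\calH^{N+1}$ have $j$-th component $t(h-h_j)$ and all other components zero. As $\calB$ is a ball of radius $\epsilon$ containing $h$ and $h_j$,
\begin{equation}\label{eq:w}
z+w\in\calC,\qquad\|w\|\le2\epsilon t,\qquad\langle u,w\rangle>t\alpha.
\end{equation}
Let $d=\calP_\calC[z+\eta v]-z$. The characterization of the projection onto a convex set gives $\langle\eta v-d,w-d\rangle\le0$, that is,
\begin{equation}\label{eq:proj}
\langle v,d\rangle-\frac{\|d\|^2}{2\eta}\ge\langle v,w\rangle+\frac{\|d-w\|^2-\|w\|^2}{2\eta}.
\end{equation}
The gradient $\nabla F$ is $L$-Lipschitz with $L\le1/\eta$, and $\nabla F(z)=v-e=u-\tilde e$. Therefore
\begin{align*}
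F(z+d)-F(z)&\ge\langle v-e,d\rangle-\frac{\|d\|^2}{2\eta}\\
&\ge\langle u,w\rangle-\langle\tilde e,w\rangle-\langle e,d-w\rangle\\
&\qquad+\frac{\|d-w\|^2-\|w\|^2}{2\eta}\\
&\ge\langle u,w\rangle-\frac{\|w\|^2}{\eta}-\frac\eta2\bigl(\|e\|^2+\|\tilde e\|^2\bigr).
\end{align*}
The second step is \eqref{eq:proj}, and the third applies $\langle x,y\rangle\le\frac\eta2\|x\|^2+\frac1{2\eta}\|y\|^2$ twice. By \eqref{eq:w},
\[
\langle u,w\rangle-\frac{\|w\|^2}{\eta}\ge t\alpha-\frac{4\epsilon^2t^2}{\eta}=\frac{\eta\alpha^2}{16\epsilon^2}.
\]
Finally, the dictionary reduction moves each policy by at most $\beta$, so by Assumption~\ref{as:bound} it lowers $F$ by at most $\beta\sum_i\mu_i$.
\end{proof}

\section{Proof of Lemma \ref{lem:time}}\label{app:time}
\begin{proof}
The constant $\Delta$ is finite because $F$ is Lipschitz and bounded above, and $\E\|z^1\|\le\eta\,\E\|v^0\|<\infty$. Fix $n\ge1$ and let $\tau=\min(K,n)$. The test fails at $k=1,\dots,\tau-1$, so summing \eqref{eq:ascent} gives
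\begin{multline*}
\sup F-F(z^1)\ge c(\tau-1)\\
-\frac\eta2\sum_{k=1}^n\mathbf 1\{K\ge k\}\bigl(\|e^k\|^2+\|\tilde e^k\|^2\bigr).
\end{multline*}
Since $\{K\ge k\}\in\calF_k$, Assumption~\ref{as:var} bounds the expectation of the sum by $2V\sum_{k=1}^n\Pr(K\ge k)=2V\,\E[\tau]$. Hence $\Delta+c\ge(c-\eta V)\,\E[\tau]$. Let $n\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Put $\rho=\max_i\sigma_i^2/b_i$, so that $\alpha'=\alpha+2\epsilon\sqrt{\rho/\delta}$. Fix $k\ge1$, and let $(j,h)$ attain the maximum in \eqref{eq:gap}, with $j$ smallest. The index $j$ is a function of $z^k$, so it is $\calF_k$-measurable. If $K=k$, then \eqref{eq:test} holds for this pair. As $\|h-h_j^k\|\le2\epsilon$, it follows that
\begin{equation}\label{eq:key}
\Gamma^k=\langle u_j^k-\tilde e_j^k,\,h-h_j^k\rangle\le\alpha+2\epsilon\|\tilde e_j^k\|.
\end{equation}
Consequently,
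\[
\{K=k,\ \Gamma^k>\alpha'\}\subset\{K\ge k\}\cap\{\|\tilde e_j^k\|^2>\rho/\delta\}.
\]
The first event on the right belongs to $\calF_k$. Given $\calF_k$, the second has probability at most $\delta/m_k$, by Assumption~\ref{as:var} and Markov's inequality (it is null if $\rho=0$). Summing over $k$ proves \eqref{eq:main}.

Under the hypotheses of Lemma~\ref{lem:time}, we have $\sum_{k\ge1}\Pr(K\ge k)=\E[K]\le T$, and $K<\infty$ almost surely. Together with $\sum_{k\ge1}1/(k(k+1))=1$, this gives (i) and the first part of (ii). For the second part, replace $\delta$ by $\delta/T$.
\end{proof}

\section{Proof of Propositions \ref{prop:counter} and \ref{prop:sharp}}\label{app:counter}

Both proofs take $U=2\Phi$, $\epsilon=1$ and $\alpha=1/10$, and use two facts. First, $\calP_\calC$ and $\Pi^k$ do not increase norms, so
\begin{equation}\label{eq:slow}
\|z^k\|\le\eta\sum_{\ell<k}\|v^\ell\|.
\end{equation}
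Second, if $\|z^k\|\le1/4$, then the policy $h=3/4$ lies in $\calB^k$, and
\begin{equation}\label{eq:bad}
\Gamma^k\ge U'(h_1^k)\bigl(\tfrac34-h_1^k\bigr)\ge\varphi(\tfrac14)>\tfrac15.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The choice of $b$ gives $\alpha'\le1/5$. Fix $n\ge1$. Since $\E\|v^\ell\|\le\sqrt{24}<5$, Markov's inequality and \eqref{eq:slow} yield
\[
\Pr\bigl(\max_{k\le n}\|z^k\|>\tfrac14\bigr)\le20n\eta.
\]
At a policy $h$ with $|h|\le1/4$, the sample \eqref{eq:sample} vanishes whenever $J=0$ and $h+\xi_0\le0$. This has probability at least $\Phi(-1/4)/2>1/8$. So if $\|z^k\|\le1/4$, then given $\calF_k$ the whole test batch vanishes, and the test is passed, with probability at least $8^{-b}$. Conditioning successively,
\[
\Pr\bigl(K>n,\ \max_{k\le n}\|z^k\|\le\tfrac14\bigr)\le(1-8^{-b})^n.
\]
Outside these two events, $K\le n$ and $\|z^K\|\le1/4$. By \eqref{eq:bad},
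\[
\Pr(K<\infty,\ \Gamma^K>\alpha')\ge1-20n\eta-(1-8^{-b})^n.
\]
Let $\eta\to0$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $\beta=0$, $b=1$ and $q=\delta/4000$. Let a sample equal $0$ with probability $q$, and $U'(h)/(1-q)$ otherwise. It is unbiased, has absolute value at most $1$, and has variance at most $\sigma^2:=\delta/3200$. Thus $\alpha'<1/5$, $c=\eta/1600$, $c-\eta V\ge\eta/3200$ and $\Delta\le2$. Lemma~\ref{lem:time} applies, with $T\le6401/\eta$.

Let $n=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. By \eqref{eq:slow} and \eqref{eq:bad}, $\Gamma^k>\alpha'$ for every $k\le n$. Each test is passed with conditional probability at least $q$, so
\[
\Pr(\Gamma^K>\alpha')\ge1-(1-q)^n\ge1-e^{-\delta/(32000\eta)}.
\]
Substituting $1/\eta\ge T/6401$ completes the proof.
\end{proof}

\end{document}
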